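# Natural Policy Gradients Optimize by Continuation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian policy gradients with entropy regularization have been interpreted as continuation methods. This suggests that they avoid local optima, but gives no guarantee. This paper provides one, for natural gradient ascent on the mean and the full covariance with a geometrically decreasing entropy weight. We study returns on $\mathbb R^d$ whose suboptimality is star-convex, or more generally quasar-convex, up to an arbitrary relative perturbation. These returns may be discontinuous and may have infinitely many local maxima. First, for perturbations of size $1/d$ up to logarithms, the method reaches the global maximum in $\tilde O(d^2)$ iterations. Accuracy, conditioning and initialization enter only through logarithms, and polynomially many evaluations of the return suffice. Second, no algorithm with polynomially many evaluations tolerates larger perturbations, up to logarithms. Third, the iteration guarantee extends to Markov decision processes with arbitrary state spaces, under an assumption on the optimal action values alone, when the entropy weight decreases along the episode. A weight shared by all time steps can instead create a local maximum that persists as the weight vanishes.

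## 1 Introduction

Continuous control problems are commonly solved by optimizing a Gaussian policy with a policy-gradient algorithm and an entropy bonus. Bolland et al. (2023) interpreted this practice as optimization by continuation: the return of an affine Gaussian policy is a smoothed return of its deterministic mean, and reducing the variance gradually removes the smoothing. They argued that the variance should serve to avoid local optima and should vary along the episode. Two questions were left open, and remain central in their later work (Bolland et al., 2024). How should the variance be updated? Which local optima does the resulting algorithm provably avoid, and at what cost?

The convergence theory of policy gradients does not answer these questions. Natural policy gradient (Kakade, 2001) converges globally for softmax policies (Agarwal et al., 2021; Cen et al., 2022). Entropy annealing has also been analyzed over unrestricted action distributions (Sethi et al., 2024). In both settings, probability can be moved directly between distant actions, which a Gaussian policy cannot do. Guarantees for parametric continuous control rely on linear-quadratic structure or on gradient domination (Fazel et al., 2018; Bhandari & Russo, 2024). They concern problems that have no suboptimal local optimum to begin with.

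The theory of Gaussian continuation has a different limitation. Its guarantees assume that the smoothed objectives are already well behaved (Mobahi & Fisher, 2015; Hazan et al., 2016), or only provide stationary points (Iwakiri et al., 2022). Natural gradient ascent on a full Gaussian distribution is known as a natural evolution strategy (Glasmachers et al., 2010; Wierstra et al., 2014), and has been combined with entropy control (Abdolmaleki et al., 2015; Khan & Rue, 2023). Convergence proofs for related evolution strategies assume a bounded condition number of the covariance (Akimoto et al., 2022) or ellipsoidal level sets (Gissler, 2024).

Stronger guarantees exist for specially designed algorithms. Lee & Valiant (2016) optimize star-convex functions with a cutting-plane method and nearly exact evaluations. Markov chain methods tolerate additive perturbations (Belloni et al., 2015) and relative perturbations (Mangoubi & Vishnoi, 2018) of convex functions. Lattimore & György (2023) adapt a Gaussian distribution with an online Newton method on a modified surrogate, also for convex functions.

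In this work, we show that entropy-regularized natural gradient ascent handles star-convexity and perturbations together. Our contributions are threefold.

1. The method globally optimizes perturbed star-convex and quasar-convex problems in polynomial time, with polylogarithmic dependence on accuracy and conditioning (Theorems 1 and 2). The assumption bears on the return itself. Nothing is assumed about the smoothed objectives or the covariances encountered.
2. The size of the tolerated perturbation is optimal among all algorithms, up to logarithms (Theorem 3).
3. Gaussian natural policy gradient converges globally in finite-horizon problems whose optimal action values have this shape, without coverage or smoothness assumptions (Theorem 4).

To our knowledge, no guarantee of this form was known for this method even for nonsmooth concave returns. We also know of no earlier algorithm that reaches this tolerance on star-convex problems.

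The analysis starts from an idea of Lee & Valiant (2016), who differentiate a Gaussian average along dilations about the unknown optimum. We apply this differentiation to all nonnegative polynomial weights. An algebraic identity then shows that, near a stationary point, the optimum lies within $\tilde O(d)$ standard deviations of the mean. The entropy bonus thereby provides the localization that a cutting-plane method maintains explicitly.

Section 2 gives the background, and Section 3 defines the problem class and the algorithm. Section 4 establishes global convergence and the matching lower bound. Section 5 treats Markov decision processes, and Section 6 concludes. All proofs are in the appendices.

## 2 Theoretical Background

In this section, we recall the control problem and the natural gradient of a Gaussian distribution.

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with time steps $t=0,\dots,T-1$, a measurable state space, actions in $\mathbb R^d$, and reward functions $\rho_t$. Its optimal values are assumed finite and measurable. They satisfy $V_T^*=0$ and

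$$Q_t^*(s,a)=\rho_t(s,a)+\mathbb E[V_{t+1}^*(s_{t+1})\mid s,a],\qquad V_t^*(s)=\sup_a Q_t^*(s,a).$$

### 2.2 Direct Policy Optimization

Throughout, $z\sim\mathcal N(0,I_d)$, and a Gaussian vector is written $\mu+Az$ with $\det A>0$. Its entropy is $\log\det A$ up to a constant. The weight $\tau$ of the entropy is called the temperature.

**Parameter noise.** Let $f(x)$ be the return of a deterministic policy with parameter $x\in\mathbb R^d$. Drawing the parameter once per episode (Sehnke et al., 2010) leads to the regularized continuation

$$\mathbb E[f(\mu+Az)]+\tau\log\det A. \tag{1}$$

The same objective describes a Gaussian policy in a one-step problem with reward $f$.

**Action noise.** A Gaussian policy $\pi$ executes $\mu_t(s)+A_t(s)z$ with a fresh $z$ at each step. Given temperatures $\tau_t$, its regularized values are defined by $V_T^\pi=0$ and

$$
\begin{aligned}
Q_t^\pi(s,a)&=\rho_t(s,a)+\mathbb E[V_{t+1}^\pi(s_{t+1})\mid s,a],\\
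V_t^\pi(s)&=\mathbb E[Q_t^\pi(s,\mu_t(s)+A_t(s)z)]+\tau_t\log\det A_t(s).
\end{aligned}\tag{2}
$$

The return $J^\pi(s)$ is the value $V_0^\pi(s)$ obtained with all temperatures equal to zero.

### 2.3 Natural Gradient

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a function of $z$. Let $\mathcal Q$ be the space of centered quadratic polynomials

$$P(z)=b^\top z+z^\top Xz-\operatorname{tr}X,\qquad X=X^\top.$$

*Moving along $P$* means replacing $(\mu,A)$ by $(\mu+Ab,\,Ae^{X})$. To first order, this adds $P$ to the log-density. The Fisher metric is therefore the $L^2$ inner product $\langle\cdot,\cdot\rangle$ on $\mathcal Q$, and $\|P\|_2^2=|b|^2+2|X|_F^2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Q$ and let $\omega=|z|^2-d$. For a function $y(z)$, the polynomial $\Pi y$ has coefficients $b=\mathbb E[yz]$ and $X=\frac12\mathbb E[y(zz^\top-I)]$. Since $\langle\omega/2,P\rangle=\operatorname{tr}X$, the natural gradient of (1) is

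$$\Pi[f(\mu+Az)]+\tau\,\omega/2 .$$

## 3 Optimizing Rugged Returns by Continuation

In this section, we define the returns under study and the algorithm.

### 3.1 Funnels and Rugged Returns

**Definition 1.** *Let $\nu\in(0,1]$ and $B\ge1$. A measurable function $g:\mathbb R^d\to[0,\infty)$ is a $(\nu,B)$-funnel with center $x^*$ if, for all $x$ and all $\lambda\in[0,1]$,*

$$g(x^*+\lambda(x-x^*))\le\lambda^\nu g(x),\qquad |x|/B-B\le g(x)\le B(1+|x|^2). \tag{3}$$

The first condition is star-convexity when $\nu=1$, and quasar-convexity in general (Hardt et al., 2018; Hinder et al., 2020). Every convex function with minimum zero satisfies it. So does $|x-x^*|$ multiplied by any positive function of the direction of $x-x^*$. The second condition only fixes a scale, and $B$ will enter the bounds through its logarithm.

**Definition 2.** *A measurable function $f$ is $(\kappa,\varepsilon)$-rugged around $g$ if there is a number $f^*$ such that*

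$$|f^*-f(x)-g(x)|\le\kappa\,(g(x)+\varepsilon)\qquad\text{for all }x. \tag{4}$$

The perturbation is otherwise arbitrary. For example, $-|x|\,(1+\kappa\sin(\Omega\log|x|))$ has local maxima at every scale when $0<\kappa<1$ and $\Omega$ is large. The algorithm knows neither $g$, nor $x^*$, nor $f^*$.

### 3.2 Annealed Natural Gradient Ascent

An integer $p\ge1000$ collects all logarithmic factors. We set

$$m=\frac{dp}{\nu},\quad \eta=\frac1{250\,mp^2},\quad \alpha=\frac{\nu}{4\cdot10^7m^2p^5},\quad \chi=\frac{\sqrt\nu}{200\,p^2},\quad \kappa_0=\frac{\chi}{16mp}=\frac{\nu^{3/2}}{3200\,dp^4}. \tag{5}$$

Here $\eta$ is the step size, $\alpha$ the cooling rate, $\chi$ the tolerated gradient error, and $\kappa_0$ the tolerated ruggedness. The constants are not optimized.

> **Algorithm 1.** Start from $\mu_0=0$ and $A_0=I$, with temperatures $\tau_k=\tau_0e^{-\alpha k}$. For $k=0,\dots,K-1$:
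>
> 1. Let $y(z)=f(\mu_k+A_kz)/\tau_k$.
> 2. Compute $u=\mathbb E[yz]$ and $S=\mathbb E[y(zz^\top-I)]$.
> 3. Set $\mu_{k+1}=\mu_k+\eta A_ku$ and $A_{k+1}=A_k\exp\big(\tfrac\eta2(S+I)\big)$.

Each iteration is a single natural gradient step on (1), of size $\eta/\tau_k$, in the coordinates of Glasmachers et al. (2010). The algorithm is affine invariant. Any other initial Gaussian distribution may be used if (3) is read in the coordinates that make it standard.

## 4 Global Convergence of the Continuation

In this section, we first show that the iterates remain near-optimal at the scale of the current temperature. We then derive the convergence theorems and the lower bound.

### 4.1 Following the Continuation

The first property is the core of the analysis. It allows the suboptimality to be clipped at a level $L$, which is needed only for sampling.

**Property 4.1.** *Let $g$ be a $(\nu,B)$-funnel, let $L\in(0,\infty]$, and set $h(z)=g(\mu+Az)/\tau$ and $F=\min\{h,L\}$. Assume that $\mathbb EF\le m$, that $\|F\|_2\le e^p$, and that*

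$$\|\omega/2-\Pi F\|_2\le\zeta:=\frac{\sqrt{d/m}}{100\,p}.$$

*Then*

$$|A^{-1}(x^*-\mu)|\le92\,p\sqrt{dm}\qquad\text{and}\qquad\mathbb E[h\,\mathbf 1_{h\le L}]\le2d/\nu .$$

The first inequality rules out a collapse of the covariance away from the optimum. The second resembles the duality gap on the central path of an interior-point method: the suboptimality is at most a multiple of the dimension times the temperature.

Two cases can thus occur at each iteration. If the gradient is large, the ascent step pays for the decrease in temperature. If it is small, Property 4.1 shows that this decrease costs little. This gives the following deterministic statement.

**Property 4.2.** *Let $g$ be a $(\nu,B)$-funnel and let $\tau_k=\tau_0e^{-\alpha k}$ with $\tau_0\ge B$. Assume that*

$$\max\{d,\;B,\;1/\nu,\;\tau_0,\;1/\tau_K\}\le e^{p/100}. \tag{6}$$

*Let $L_0,\dots,L_K\in[4m,\infty]$ satisfy $L_{k+1}\le(1+2\alpha/p)L_k$, and set $F_k(z)=\min\{g(\mu_k+A_kz)/\tau_k,\,L_k\}$. Starting from $(0,I)$, move at each iteration $k<K$ along $\eta\hat G_k$, where*

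$$\hat G_k=\omega/2-\Pi(F_k+\Delta_k)+W_k,\qquad|\Delta_k|\le\kappa_0F_k+\chi/4,\qquad W_k\in\mathcal Q,\quad\|W_k\|_2\le\chi/4. \tag{7}$$

*Then $\mathbb EF_k\le m$ and $|\log\det A_k|\le m/2$ for all $k\le K$.*

The perturbation $\Delta_k$ may change arbitrarily between iterations. This is what allows the extension to MDPs.

### 4.2 Convergence and Optimal Tolerance

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $p\ge1000\log(3dB/(\nu\varepsilon))$. Let $f$ be $(\kappa_0,\varepsilon)$-rugged around a $(\nu,B)$-funnel $g$. Run Algorithm 1 from $\tau_0=B$ until the first $K$ with $\tau_K\le\varepsilon/(8m)$. Then $K=O(d^2p^8/\nu^3)$ and*

$$\mathbb E[f(\mu_K+A_Kz)]\ge\sup f-\varepsilon .$$

*If $g$ is convex, then also $f(\mu_K)\ge\sup f-\varepsilon$.*

Exact expectations are not required. In the *sampled version* of Algorithm 1, the origin is evaluated first, and $\bar f_k$ denotes the largest value observed before iteration $k$. At iteration $k$, we draw $z_1,\dots,z_n$ independently and observe an evaluation $\hat f_i$ at each point $\mu_k+A_kz_i$. The expectations in step 2 are replaced by sample averages with the clipped weights

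$$y_i=\max\{(\hat f_i-\bar f_k)/\tau_k,\;-6mp\}.$$

Evaluations may be random. We assume that they are conditionally independent and satisfy (4) in place of $f(x)$.

**Theorem 2.** *Under the assumptions of Theorem 1, run the sampled version with $n=\lceil(600\,dmp^{5/2}/\chi)^2\rceil$. It makes $O(d^6p^{19}/\nu^6)$ evaluations. With probability at least $1-e^{-p/2}$, the point $\hat x$ with the largest observed value satisfies $f(\hat x)\ge\sup f-\varepsilon$.*

This covers stochastic environments. Suppose that $f$ is $(\kappa_0/2,\varepsilon)$-rugged and that episode returns have sub-Gaussian noise with variance proxy $v$. Averages of $O(1+vp/(\kappa_0\varepsilon)^2)$ episodes then satisfy (4) at all queried points with high probability.

The next result shows that the factor $1/d$ in $\kappa_0$ cannot be avoided. Its proof uses a hidden direction, as do the lower bounds of Singer & Vondrák (2015) and Risteski & Li (2016). The latter identified the corresponding threshold for additive perturbations.

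**Theorem 3.** *Let $d\ge2$ and $1/d\le\kappa\le1$. For every randomized algorithm making $n$ evaluations, there is a function $f$, $(\kappa,0)$-rugged around a convex $(1,3\sqrt d)$-funnel, for which the output satisfies*

$$\mathbb P\big(f(\hat x)>\sup f-1\big)\le2(n+1)e^{-\kappa d/4}.$$

Take $\nu=1$, $B=3\sqrt d$ and $\varepsilon=1/2$. The continuation succeeds in polynomial time for $\kappa$ of order $1/(d\log^4d)$, whereas no algorithm does when $\kappa d/\log d\to\infty$.

## 5 Continuation in Markov Decision Processes

In this section, we return to policies that perturb every action, and discuss how the temperature should depend on time.

### 5.1 Gaussian Natural Policy Gradient

Consider one Gaussian distribution for each pair $(t,s)$. The probability of visiting this pair multiplies both the gradient and the Fisher metric, and cancels. Natural policy gradient on (2) therefore applies steps 2 and 3 of Algorithm 1 simultaneously at all pairs, with

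$$y(z)=Q_t^{\pi_k}\big(s,\,\mu_{t,k}(s)+A_{t,k}(s)z\big)/\tau_{t,k}.$$

We start from the standard Gaussian policy and use the temperatures

$$\tau_{t,k}=B\,\Gamma^{\,T-1-t}e^{-\alpha k},\qquad\Gamma=24m/\chi. \tag{8}$$

Later time steps are thus colder than earlier ones. This is a gradual form of the backward order in policy search by dynamic programming (Bagnell et al., 2003).

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Let $\varepsilon\in(0,1]$ and $p\ge CT\log(3TdB/(\nu\varepsilon))$. Assume that each function $Q_t^*(s,\cdot)$ is $(\kappa_0,0)$-rugged around a $(\nu,B)$-funnel $g_{t,s}$. Run natural policy gradient with temperatures (8) until the first $K$ with $\tau_{0,K}\le\varepsilon/(8m)$. Then $K=O(d^2p^8/\nu^3)$ and*

$$J^{\pi_K}(s)\ge V_0^*(s)-\varepsilon\qquad\text{for every state }s.$$

*If the funnels are convex, the deterministic policy that executes the means satisfies the same bound.*

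The dependence of the problem on the state is unrestricted, and no shape assumption is made on the values of the intermediate policies. A simple instance has linear dynamics with arbitrary integrable additive noise, and rewards $-|a|^2+c(s,a)$ with $c$ concave and Lipschitz.

### 5.2 Role of Time-Dependent Temperatures

The entropy collected later in the episode acts as a perturbation of the current action values. Schedule (8) keeps this perturbation small compared with the current temperature. With a common temperature, the two shrink at the same rate, and the perturbation can form a permanent barrier.

**Property 5.1.** *There is an MDP with $T=2$ and $d=1$ in which every function $V_t^*(s)-Q_t^*(s,\cdot)$ is a convex funnel, and such that for every common temperature $\tau>0$ the regularized value has a local maximum $\pi$ with $J^\pi\le V_0^*-1$.*

Together with Theorem 4, this supports the proposal of Bolland et al. (2023) that the continuation should vary along the episode.

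## 6 Conclusion

We have shown that entropy-regularized natural gradient ascent on Gaussian distributions is a polynomial-time global method for rugged funnels. The covariance can be learned by ascent on the regularized objective, and only the temperature has to be scheduled. Up to logarithms, the method tolerates as much ruggedness as any algorithm with polynomially many evaluations.

Several limitations remain. The constants and exponents are large, and Markov chain methods use fewer evaluations when the funnel is convex and the perturbation is additive. Theorem 4 is an iteration bound with exact action values and a separate Gaussian distribution in each state. Its temperatures span a range exponential in the horizon, so it does not give a polynomial sample bound. Finally, our covariances depend on time and state only. Whether dependence on the full history enlarges the class of tractable problems is open.

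## A Gaussian Estimates

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $P$ of degree at most $j$ satisfies $\|P\|_r\le(r-1)^{j/2}\|P\|_2$ for all $r\ge2$.

**Property A.1.** *Let $F\ge0$ satisfy $\mathbb EF\le m$ and $\|F\|_2\le e^p$. Then $\mathbb E[F|Z|]\le8m\|Z\|_p$ for every $Z$. In particular, $\mathbb E[F|P|]\le8mp\|P\|_2$ for $P\in\mathcal Q$.*

**Proof.** Interpolation gives $\|F\|_{p/(p-1)}\le\|F\|_1^{1-2/p}\|F\|_2^{2/p}\le e^2m$. Hölder's inequality gives the first claim, and hypercontractivity gives the second. $\square$

**Property A.2.** *Let $P\in\mathcal Q$ satisfy $\|P\|_2\le1/(20p)$. Let $D(z)$ be the density of the Gaussian distribution moved along $P$, relative to the current one. Then*

$$\|D-1-P\|_p\le13p^2\|P\|_2^2,\qquad\|D-1\|_p\le2p\|P\|_2 .$$

**Proof.** Write $\sigma=\|P\|_2$. In the coordinate $z$, the new distribution is $\mathcal N(b,e^{2X})$. Hence

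$$\log D-P=-\tfrac12z^\top(e^{-2X}-I+2X)z+b^\top(e^{-2X}-I)z-\tfrac12b^\top e^{-2X}b .$$

The eigenvalues of $2X$ lie in $[-1,1]$. Thus $0\preceq e^{-2X}-I+2X\preceq4X^2$, and $e^{-2X}-I$ has operator norm at most $4|X|_F$. Moreover, $\|z^\top Mz\|_2\le\sqrt3\operatorname{tr}M$ for $M\succeq0$. It follows that

$$\|\log D-P\|_2\le2\sqrt3\,|X|_F^2+4|X|_F|b|+\tfrac e2|b|^2\le4\sigma^2,$$

and so $\|\log D\|_2\le1.1\sigma$. The function $\log D$ is a quadratic polynomial. Hypercontractivity and $j^j\le e^jj!$ give

$$\|D-1-\log D\|_p\le\sum_{j\ge2}\frac{(1.1\,pj\sigma)^j}{j!}\le\sum_{j\ge2}(3p\sigma)^j\le11p^2\sigma^2 .$$

Adding $\|\log D-P\|_p\le4p\sigma^2$ proves the first bound. Adding $\|P\|_p\le p\sigma$ then proves the second. $\square$

## B Theoretical Results on the Continuation

### Proof of Property 4.1

Write $z^*=A^{-1}(x^*-\mu)=Rv$ with $R\ge0$ and $|v|=1$. Set

$$\xi=v^\top z,\qquad N=\sqrt{2d+R^2},\qquad F^\circ=h\,\mathbf 1_{h\le L},\qquad G=\omega/2-\Pi F .$$

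*Step 1: a positive functional.* For a polynomial $P$ of any degree, define

$$\mathcal LP=(\omega-R\xi)P-(z-z^*)^\top\nabla P,\qquad\ell(P)=\mathbb E[F\,\mathcal LP].$$

We claim that

$$\ell(P)\ge\nu\,\mathbb E[F^\circ P]\ge0\qquad\text{whenever }P\ge0. \tag{9}$$

Let $\varphi$ be the standard Gaussian density. A change of variables gives

$$I(\lambda):=\int F(z^*+\lambda(z-z^*))\,(P\varphi)(z)\,dz=\lambda^{-d}\int F(z)\,(P\varphi)\Big(z^*+\frac{z-z^*}{\lambda}\Big)dz .$$

Since $F$ grows at most quadratically, the last expression can be differentiated under the integral. This gives $I'(1)=\ell(P)$.

By (3), we have $F(z^*+\lambda(z-z^*))\le F(z)-(1-\lambda^\nu)F^\circ(z)$ for $\lambda\in(0,1)$. Thus $I(1)-I(\lambda)\ge(1-\lambda^\nu)\mathbb E[F^\circ P]$. Dividing by $1-\lambda$ and letting $\lambda\uparrow1$ proves (9).

*Step 2: consequences of the small gradient.* The polynomials $\omega-R\xi$ and $\xi^2-1$ belong to $\mathcal Q$, with norms $N$ and $\sqrt2$. Since $\Pi F=\omega/2-G$ and $\|G\|_2\le\zeta$,

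$$0\le\ell(1)\le d+\zeta N,\qquad\mathbb E[F(\xi^2-1)]\ge1-\sqrt2\,\zeta\ge\tfrac12. \tag{10}$$

*Step 3: an identity.* Let $Z=\omega+R\xi$, so that $\|Z\|_2=N$. We have

$$(z-z^*)^\top\nabla Z=2|z|^2-R\xi-R^2 .$$

It follows that $\mathcal L1+\mathcal LZ=\omega^2-\omega-2d-R^2(\xi^2-1)$. Multiplying by $F$ and taking expectations gives

$$R^2\,\mathbb E[F(\xi^2-1)]=\mathbb E[F(\omega^2-\omega-2d)]-\ell(1)-\ell(Z).$$

Hypercontractivity gives $\|\omega^2-\omega-2d\|_p\le8p^2d+p\sqrt{2d}+2d\le10p^2d$. By Property A.1 and (10),

$$R^2/2\le80p^2dm-\ell(Z). \tag{11}$$

*Step 4: bounding $-\ell(Z)$.* Let $j=2p$ and $\vartheta=4ejN\le22pN$. The polynomial $\vartheta+\vartheta^{1-j}Z^j+Z$ is nonnegative, as seen by separating the cases $|Z|\le\vartheta$ and $|Z|>\vartheta$. By (9),

$$-\ell(Z)\le\vartheta\,\ell(1)+\vartheta^{1-j}\ell(Z^j).$$

Next,

$$\mathcal L(Z^j)=(\omega-R\xi)Z^j-j\,(2|z|^2-R\xi-R^2)Z^{j-1}.$$

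Hypercontractivity gives

$$\|\omega-R\xi\|_4\le3N,\qquad\|2|z|^2-R\xi-R^2\|_4\le6N+N^2\le6N^2,$$

as well as $\|Z^i\|_4\le(4jN)^i$ for $i\le j$. By Hölder's inequality, $\|\mathcal L(Z^j)\|_2\le5N(4jN)^j$. Using $\|F\|_2\le e^p$, we obtain $\vartheta^{1-j}\ell(Z^j)\le5\vartheta Ne^{-p}$. Hence

$$-\ell(Z)\le22pN\,(d+\zeta N+5Ne^{-p})\le22pdN+N^2/4,$$

because $22p\zeta\le0.22$ and $110pe^{-p}\le0.03$.

*Step 5: conclusion.* Substitute this bound and $R^2=N^2-2d$ into (11). As $d\le m$,

$$N^2\le324\,p^2dm+88\,p\sqrt{dm}\,N .$$

Thus $R\le N\le92p\sqrt{dm}$. Finally, (9) and (10) give $\nu\,\mathbb EF^\circ\le d+\zeta N\le2d$. $\square$

### Proof of Property 4.2

The parameters (5) satisfy

$$\eta\zeta^2=16\alpha m,\qquad\eta\chi^2/2=2\alpha d/\nu. \tag{12}$$

Define the potential $Y_k=\mathbb EF_k-\log\det A_k$. We prove by induction that

$$Y_k\le2d+10\alpha kd/\nu\qquad\text{and}\qquad\log\det A_k\le m/2. \tag{13}$$

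By (6), $\alpha k\le p/50$, so (13) implies $Y_k\le m/2$. It then implies $\mathbb EF_k\le m$ and $\log\det A_k\ge-Y_k\ge-m/2$, which are the required conclusions.

At $k=0$, we have $\log\det A_0=0$ and $Y_0\le B(1+d)/\tau_0\le2d$. Now assume (13) at some $k<K$, and write $F=F_k$.

*Step 1: coarse bounds.* Let $\Xi=e^{p/100}$. Since $p\ge1000$, we have $p\le\Xi$ and $m\le\Xi^3$. Let $x=\mu_k+A_kz$. As $L_k\ge4m$, Markov's inequality gives

$$\mathbb P\big(g(x)<4m\tau_k\big)\ge3/4. \tag{14}$$

By (3), the ball of radius $r=B(B+4m\tau_k)\le5\Xi^5$ about the origin has probability at least $3/4$. This forces $|\mu_k|\le r$, since otherwise a half-space of probability $1/2$ would miss the ball. The one-dimensional density bound in the direction of largest variance also forces $\|A_k\|_{\mathrm{op}}\le2r$. Both norms are thus at most $\Xi^6$. Using (3) again,

$$\log\det A_k\le0.06\,dp,\qquad\|F\|_2\le\Xi^2(1+6\Xi^{13})\le e^p .$$

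Property A.1 therefore applies to $F$.

*Step 2: the ascent step.* Let $G=\omega/2-\Pi F$ and $\hat G=\hat G_k$. By (7) and Property A.1,

$$\|\hat G-G\|_2\le8mp\kappa_0+\chi/2=\chi,\qquad\|\hat G\|_2\le\sqrt{d/2}+8mp+\chi\le10mp .$$

The move $P=\eta\hat G$ has norm at most $1/(25p)$, so Property A.2 applies. It changes $\log\det A_k$ by $\langle\omega/2,P\rangle\le\sqrt d$. Hence $\log\det A_{k+1}\le0.06\,dp+\sqrt d\le m/2$.

At fixed temperature and clipping level, the potential changes by

$$
\begin{aligned}
\mathbb E[F(D-1)]-\langle\omega/2,P\rangle
&\le-\eta\langle G,\hat G\rangle+104\,mp^2\eta^2\|\hat G\|_2^2\\
&\le-\eta\langle G,\hat G\rangle+\tfrac\eta2\|\hat G\|_2^2\\
&\le\tfrac\eta2\big(\chi^2-\|G\|_2^2\big).
\end{aligned}
$$

*Step 3: cooling.* Let $h=g(x)/\tau_k$ and $U=h\mathbf 1_{h\le L_k}+F/p$, so that $0\le U\le2F$. We have

$$\min\{e^\alpha h,L_{k+1}\}-F\le2\alpha U .$$

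Indeed, the left side is at most $(e^\alpha-1)h$ when $h\le L_k$, and at most $2\alpha L_k/p$ otherwise. Under the moved distribution, Properties A.1 and A.2 give

$$\mathbb E[UD]\le\mathbb EU+32mp\eta\|\hat G\|_2\le\mathbb EU+\|\hat G\|_2/(5p).$$

Together with Step 2,

$$Y_{k+1}-Y_k\le\tfrac\eta2\big(\chi^2-\|G\|_2^2\big)+2\alpha\Big(\mathbb EU+\frac{\|\hat G\|_2}{5p}\Big).$$

*Step 4: the two cases.* Suppose that $\|G\|_2>\zeta$. The last term is at most $8\alpha m$, which equals $\eta\zeta^2/2$ by (12). The increment is then at most $\eta\chi^2/2=2\alpha d/\nu$.

Suppose instead that $\|G\|_2\le\zeta$. Property 4.1 gives $\mathbb EU\le2d/\nu+m/p=3d/\nu$, and $\|\hat G\|_2\le\zeta+\chi\le1$. The increment is then at most $2\alpha d/\nu+8\alpha d/\nu$.

In both cases, (13) holds at $k+1$. $\square$

### Proof of Theorem 1

For $k\le K$, we have $\tau_k\ge\varepsilon/(9m)$. Let $\Theta=3dB/(\nu\varepsilon)$. Then $e^{p/100}\ge\Theta e^{0.009p}\ge3p\Theta\ge9m/\varepsilon$, so (6) holds. Consequently, $K\le p/(50\alpha)=O(d^2p^8/\nu^3)$. We also have

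$$\kappa_0\varepsilon/\tau_k\le9m\kappa_0\le\chi/4. \tag{15}$$

The projection $\Pi$ removes constants. By (4) and (15), Algorithm 1 has the form (7) with $L_k=\infty$, $W_k=0$ and $\Delta_k=(f^*-f-g)/\tau_k$. Property 4.2 gives $\mathbb E[g(\mu_K+A_Kz)]\le m\tau_K\le\varepsilon/8$.

By (4), $\sup f\le f^*+\kappa_0\varepsilon$, and thus

$$\sup f-f(x)\le(1+\kappa_0)g(x)+2\kappa_0\varepsilon. \tag{16}$$

Taking expectations proves the first claim. For convex $g$, Jensen's inequality gives $g(\mu_K)\le\varepsilon/8$, and (16) proves the second. $\square$

### Proof of Theorem 2

Conditions (6) and (15) hold as above. Let $\beta_k=f^*-\bar f_k$ and $L_k=6mp+\beta_k/\tau_k$. The sequence $\beta_k$ is nonincreasing and $\beta_k\ge-\kappa_0\varepsilon\ge-\tau_k$. Hence $L_k\ge5mp$.

We maintain two statements: the hypotheses of Property 4.2 hold up to iteration $k$, and $\beta_k\le5m\tau_k$. They hold at $k=0$ because $g(0)\le B=\tau_0$. Assume that they hold at $k<K$, and condition on the past.

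*Clipping levels.* We have

$$L_{k+1}-L_k\le(e^\alpha-1)\beta_k/\tau_k\le10\alpha m\le2\alpha L_k/p .$$

*Baseline.* Property 4.2 gives $\mathbb EF_k\le m$, so (14) holds. Except with probability $4^{-n}$, some sample satisfies $g<4m\tau_k$. In that case,

$$\beta_{k+1}\le4(1+\kappa_0)m\tau_k+\kappa_0\varepsilon\le5m\tau_{k+1}.$$

*Bias.* The weights can be written

$$y_i=\beta_k/\tau_k-\min\{(f^*-\hat f_i)/\tau_k,\;L_k\}.$$

The minimum differs from $F_k(z_i)$ by at most $\kappa_0F_k(z_i)+\chi/4$. When $g/\tau_k\le L_k$, this follows from (4) and (15), because clipping is 1-Lipschitz. Otherwise, $F_k(z_i)=L_k$ and the minimum lies between $(1-\kappa_0)L_k-\chi/4$ and $L_k$. The expected direction is therefore $\omega/2-\Pi(F_k+\Delta_k)$, with $\Delta_k$ as in (7).

*Sampling error.* Let $P_i\in\mathcal Q$ have coefficients $b=z_i$ and $X=(z_iz_i^\top-I)/2$. The sampling error is

$$W_k=\frac1n\sum_{i=1}^n\big(y_iP_i-\mathbb E[y_iP_i]\big).$$

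We have $|y_i|\le6mp$ and $\|P_i\|_2=\sqrt{(|z_i|^4+d)/2}\le|z_i|^2+d$. The last quantity has $L^p$ norm at most $2pd$. The norm of each centered summand thus has $L^p$ norm at most $24mp^2d$.

For independent centered vectors $\Psi_i$ in a Hilbert space, symmetrization and the Khintchine–Kahane inequality (Ledoux & Talagrand, 1991) give

$$\Big(\mathbb E\Big\|\sum_i\Psi_i\Big\|^p\Big)^{1/p}\le2\sqrt p\,\Big(\sum_i\big(\mathbb E\|\Psi_i\|^p\big)^{2/p}\Big)^{1/2}.$$

Hence $(\mathbb E\|W_k\|_2^p)^{1/p}\le48mp^{5/2}d/\sqrt n\le\chi/(4e)$. By Markov's inequality, $\|W_k\|_2\le\chi/4$ except with probability $e^{-p}$.

*Conclusion.* Each iteration fails with probability at most $2e^{-p}$. By (6), $K\le8\cdot10^5d^2p^8/\nu^3\le e^{0.15p}$, so the total failure probability is at most $e^{-p/2}$.

If no iteration fails, then $\beta_K\le5\varepsilon/8$. Thus $(1-\kappa_0)g(\hat x)\le5\varepsilon/8+\kappa_0\varepsilon$, and (16) gives the claim. The number of evaluations is $1+nK$, with $n=O(d^4p^{11}/\nu^3)$. $\square$

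### Proof of Theorem 3

Let $\theta=\sqrt{\kappa/2}$. For a unit vector $w$, define

$$g_w(x)=\max\Big\{|1-w^\top x|,\;\frac{|x-(w^\top x)w|}{\theta}\Big\},\qquad r(x)=\max\Big\{1,\frac{|x|}{\theta}\Big\}.$$

The function $g_w$ is a norm of $x-w$, and it lies between $|x-w|/\sqrt2$ and $|x-w|/\theta$. It is therefore a convex $(1,3\sqrt d)$-funnel with center $w$.

Let $\mathcal B_w=\{x:|w^\top x|\le\theta|x|\}$. On this set, the first arguments of the two maxima differ by at most $\theta|x|\le\theta^2r(x)$. The second arguments differ by at most $(1-\sqrt{1-\theta^2})|x|/\theta\le\theta^2r(x)$. Since $\theta^2\le1/2$,

$$|g_w-r|\le\theta^2r\le2\theta^2g_w=\kappa g_w\qquad\text{on }\mathcal B_w .$$

Define $f_w=-r$ on $\mathcal B_w$ and $f_w=-g_w$ elsewhere. This function is $(\kappa,0)$-rugged around $g_w$. Its maximum is $f_w(w)=0$, and it is at most $-1$ on $\mathcal B_w$.

Draw $w$ uniformly on the sphere. A spherical cap $\{w:w^\top v\ge\theta\}$ with $|v|=1$ has measure at most $e^{-d\theta^2/2}$ (Ball, 1997, Lemma 2.2). Any fixed point thus lies outside $\mathcal B_w$ with probability at most $2e^{-\kappa d/4}$.

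Run the algorithm on $-r$. Its $n$ queries and its output do not depend on $w$, so they all belong to $\mathcal B_w$ except with probability $2(n+1)e^{-\kappa d/4}$. In that event, the run on $f_w$ is identical, and its output has value at most $-1$. Averaging over $w$ shows that some fixed $w$ satisfies the stated bound. $\square$

## C Theoretical Results on Markov Decision Processes

### Proof of Theorem 4

For each $t$, the initial temperature is at least $B$. All temperatures lie in $[\varepsilon\Gamma^{-T}/(9m),\,B\Gamma^T]$. With $\Theta=3dB/(\nu\varepsilon)$, we have $\Gamma\le4800\,\Theta^2p^3$ and $9m/\varepsilon\le3p\Theta$. Condition (6) therefore holds for every $t$ as soon as

$$T\log(14400\,\Theta^3p^4)\le p/100 .$$

This is true when $C$ is large enough. As before, $K\le p/(50\alpha)$.

Let $r_{t,s}(a)=V_t^*(s)-Q_t^*(s,a)$. When the additive term in (4) is zero, $f^*$ equals the maximum of $f$. The assumption thus reads $|r_{t,s}-g_{t,s}|\le\kappa_0g_{t,s}$.

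We show by induction on $k$ that the updates at all pairs $(t,s)$ have the form (7), with infinite clipping levels and $W_k=0$. Assume this for the iterations before $k$. Property 4.2 then gives, for all $(t,s)$,

$$\mathbb E_{a\sim\pi_k}[g_{t,s}(a)]\le m\tau_{t,k},\qquad|\log\det A_{t,k}(s)|\le m/2. \tag{17}$$

Let $\delta_t=V_t^*-V_t^{\pi_k}$. By (2),

$$\delta_t(s)=\mathbb E_{a\sim\pi_k}\big[r_{t,s}(a)+\mathbb E[\delta_{t+1}(s_{t+1})\mid s,a]\big]-\tau_{t,k}\log\det A_{t,k}(s).$$

Backward induction on $t$ and (17) show that these quantities are finite, with

$$\sup|\delta_{t+1}|\le3m\sum_{t'>t}\tau_{t',k}\le6m\tau_{t,k}/\Gamma=\chi\tau_{t,k}/4 .$$

Moreover,

$$Q_t^{\pi_k}(s,a)=V_t^*(s)-r_{t,s}(a)-\mathbb E[\delta_{t+1}(s_{t+1})\mid s,a].$$

Up to a constant, $Q_t^{\pi_k}(s,\cdot)/\tau_{t,k}$ therefore equals $-(g_{t,s}/\tau_{t,k}+\Delta)$, where $|\Delta|\le\kappa_0g_{t,s}/\tau_{t,k}+\chi/4$. This is (7) at iteration $k$, which completes the induction.

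Hence (17) holds at $k=K$. The same recursion, evaluated with zero temperatures, gives

$$V_0^*(s)-J^{\pi_K}(s)=\sum_t\mathbb E[r_{t,s_t}(a_t)]\le2m\sum_t\tau_{t,K}\le4m\tau_{0,K}\le\varepsilon .$$

If the funnels are convex, Jensen's inequality gives $r_{t,s}(\mu_{t,K}(s))\le2m\tau_{t,K}$ at every state. The same sum then bounds the suboptimality of the deterministic policy. $\square$

### Proof of Property 5.1

There is a single initial state, with reward $-|a|$. If $a<1$, the next state has reward function $-e^{10}|\cdot|$. Otherwise, it has reward function $-|\cdot|$. All optimal values are zero, so each function $V_t^*(s)-Q_t^*(s,\cdot)$ is a positive multiple of $|\cdot|$.

For a final reward $-c|a|$, the regularized value has a maximizer. Rescaling the action shows that the maximum equals a constant minus $\tau\log c$. Fix both final distributions at their maximizers, which is optimal whatever the first distribution is. The two final states then differ in value by $10\tau$.

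Write the first action as $a=1+\sigma(r+z)$ with $\sigma=\tau q$, $q>0$. Up to a constant, the regularized value is $-\tau\Psi(r,q)$, where

$$\Psi(r,q)=rq-\log q+10\,\mathbb P(z>r)+\tfrac2\tau\,\mathbb E[(-a)_+].$$

The last term lies between $0$ and $2q\,\mathbb E[(z-r)_+]$.

On the region $r\ge1$, we have $\Psi\ge\max\{1+\log r,\;q-\log q\}$, so $\Psi$ attains its minimum there. On the boundary $r=1$,

$$\Psi\ge1+10\,\mathbb P(z>1)>2.5,$$

whereas $\Psi(3,1/3)<2.2$. The minimum is therefore attained at some $r>1$.

The corresponding policy is a local maximum of the regularized value. Its first mean exceeds $1$, so its return is at most $-\mathbb E|a|\le-1$. $\square$
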